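# Competing with Every Seasonal Period: Online ARIMA Forecasting with Õ(√T) Regret in Polylogarithmic Amortized Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** An unknown seasonal period can be handled online by running one model per candidate and aggregating the forecasts. For $N$ candidates, this costs at least $N$ operations per round. This paper shows how to avoid that cost. We consider the squared error and a scalar series of length $T$ whose differences of a given order obey a known bound. The series is fixed in advance and otherwise arbitrary. For every $\lambda\in[1,T]$, we construct a randomized forecaster that uses $\tilde O(1+N/\lambda^2)$ amortized arithmetic operations per round. With high probability, it has regret $\tilde O(\lambda)$ on every time interval against every seasonal autoregression with given orders, bounded coefficients, and period at most $N$. In particular, polylogarithmic amortized time suffices for regret $\tilde O(\sqrt T)$ against invertible seasonal ARIMA models of any period up to $T$. For $N=T$, this trade-off between time and interval regret has optimal exponents under a stated hardness hypothesis for online nearest-neighbor search.

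**Keywords:** seasonal ARIMA model; online model selection; adaptive regret; sublinear algorithms

## 1. Introduction

Online learning makes it possible to forecast with autoregressive integrated moving average (ARIMA) models without probabilistic assumptions on the noise [1–4]. The structure of the model must still be chosen. Shao, Radke, Sivrikaya, and Albayrak [1] point out that an expensive search for this structure defeats the purpose of learning online. They replace the search by two levels of learners: one slave for each candidate model, and a master that combines their forecasts. The regret of the master depends only logarithmically on the number of candidates, but the running time is linear in that number. The computational part of the model selection problem therefore remains.

For the autoregressive order, this is a mild difficulty. The models are nested, so a geometric grid of orders is enough. The seasonal period is different. A model with period $s$ can be excellent while the model with period $s+1$ is useless. A series of length $T$ has $T$ candidate periods, and the best one can change without warning. Running a slave for each of them takes quadratic total time.

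We ask whether a forecaster must evaluate all candidates in order to compete with all of them. Our main result, Theorem 1, shows that it need not. For the squared error and any bounded scalar sequence fixed in advance, we obtain the trade-off

$$\text{amortized time per round}\;\approx\;1+\frac{N}{(\text{regret})^2},$$

up to factors polynomial in $\log T$, the model orders, and the norm of the comparator. The regret bound holds on all intervals at once, so it also covers changes in the period and in the coefficients. For $N=T$, we obtain regret $\tilde O(\sqrt T)$ in nearly linear total time. The framework of [1] needs quadratic time for the same rate on this class. Theorem 2 gives conditional evidence that the trade-off cannot be improved for interval regret. Table 1 compares the available methods.

**Table 1.** Competing with the forecasts $\gamma Y_{t-s}$, where $s\le N$ and $|\gamma|\le1$, on bounded data under the squared error. Logarithmic factors are omitted.

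| Method | Reference | Time per round | Regret | Guarantee on |
|---|---|---|---|---|
| One slave per period, adaptive hedge | [1] | $N$ | $\sqrt T$ | whole horizon |
| One slave per period, sleeping experts | [5–7] | $N$ | $1$ | every interval |
| Fast regression on all lags | [8,9] | $N$, less with block processing | $N$ | whole horizon |
| Weights refreshed every $\lambda$ rounds, fixed $\gamma$ | folklore | $1+N/\lambda$ | $\lambda$ | whole horizon |
| Algorithm 1 | This paper | $1+N/\lambda^2$ | $\lambda$ | every interval |

The main idea is that a forecaster can make its own search problem easy. Sketches quickly find a strongly correlated lag if the other lags are only weakly correlated. Arbitrary data do not have this property. However, we only need correlations with the forecaster's residuals, and the forecaster can influence those. At a logarithmic cost in regret, it can force their total square to be as small as it would be for white noise.

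Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the forecaster and its guarantees. Section 5 contains the conditional lower bound, and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

Regret bounds for ARMA and ARIMA prediction were obtained in [2,3] by learning a longer autoregression. Seasonal models with a given period were treated in [4]. Aggregation over model orders appears in [10], and [1] removes the tuning of the master and the slaves. These aggregation methods evaluate every candidate in every round. The standard reductions for regret on intervals [5–7] do not remove that cost.

Shift structure has long been used to accelerate least-squares and Newton methods [8,9]. Fitting all $N$ lags, however, gives a regret bound proportional to $N$, which is vacuous when $N$ is comparable to $T$. Another option is to freeze exponential weights for $\lambda$ rounds and refresh them with the fast Fourier transform (FFT). The summed loss of these rounds is $\Omega(1/\lambda)$-exp-concave, which gives the fourth row of Table 1. At polylogarithmic cost, its regret bound is again nearly linear in $N$. To our knowledge, no earlier method achieves regret $T^{1-\Omega(1)}$ against all periods in nearly linear total time on arbitrary bounded sequences. For unstructured experts, polylogarithmic dependence on $N$ is impossible even with an oracle for the best expert [11].

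Sublinear algorithms for finding a shift by folding a signal were developed for random codes in [12,13]. Our search procedure combines folding with CountSketch [14], identification by binary digits [15], and random projections of sliding windows [16]. Our control of the residuals is a form of defensive forecasting [17]. It is related to calibeating [18], which adds calibration to a given forecaster without worsening its score. Small pools of sampled experts and repeated improvement of a weak regret guarantee were used to save memory in [19,20]. The new ingredients here are the use of defensive forecasting to bound the running time of a search, and a sampling argument that converts the search results into regret bounds on all intervals.

## 3. Preliminary and Learning Model

Let $\{X_t\}$ be a real time series, and fix an order of differencing $d$. We write $Y_t=\nabla^dX_t$ for $t\ge1$ and set $Y_t=0$ for $t\le0$. A forecast $f_t$ of $Y_t$ gives the forecast $f_t+\sum_{i=0}^{d-1}\nabla^iX_{t-1}$ of $X_t$, with the same error. In round $t$, the forecaster chooses $f_t$, observes $Y_t$, and pays $l_t(f_t)=(Y_t-f_t)^2$. For an interval of rounds $Q$, let $l_Q(f)=\sum_{t\in Q}l_t(f_t)$.

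**Assumption 1.** *The horizon $T\ge2$ is a known power of two, and $|Y_t|\le1$ for all $t$.*

**Assumption 2.** *The sequence $\{Y_t\}$ is fixed independently of the forecaster's random choices.*

Fix an ordinary order $m\ge0$ and a seasonal order $P\ge1$, and let $k=(m+1)(P+1)$. For a period $s\in\{1,\dots,N\}$, define

$$x_t(s)=\big(Y_{t-i-js}\big)_{0\le i\le m,\;0\le j\le P,\;(i,j)\ne(0,0)}\in\mathbb R^{k-1}.$$

All these lags are at most $H=kN$. Throughout, $N,k\le T$. The regret on $Q$ against the period $s$ and the coefficients $\gamma\in\mathbb R^{k-1}$ is

$$R_Q(f;s,\gamma)=l_Q(f)-\sum_{t\in Q}l_t\big(\gamma^\top x_t(s)\big).$$

A seasonal ARIMA model is specified by a period $s$ and four real polynomials $\alpha,\alpha_*,\beta,\beta_*$ with constant term 1. If $z$ denotes the backshift, its one-step forecast errors are

$$\epsilon=\frac{\alpha(z)\,\alpha_*(z^s)}{\beta(z)\,\beta_*(z^s)}\,Y.$$

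The model is *invertible* if $\beta$ and $\beta_*$ have no zeros in the closed unit disc. The autoregressive polynomials are unrestricted and may include seasonal differencing. We do not assume that the model generates the data. The usual truncation argument [1–4] gives the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let Assumption 1 hold and let $m=P$. For every invertible model, there is a $\gamma$ with $\|\gamma\|_2\le C_0$ and $l_t(\gamma^\top x_t(s))\le\epsilon_t^2+C_0\varrho^m$ for all $t$. The constants $C_0$ and $\varrho<1$ depend only on the four polynomials.*

Let $L=1+\log_2T$. A *block* is a set of rounds $(qB,(q+1)B]\subseteq[1,T]$, where $q$ is an integer and $B$ is a power of two. There are fewer than $2T$ blocks, and each round lies in $L$ of them. Every interval is a disjoint union of at most $2L$ blocks. We write $\operatorname{clip}$ for the projection onto $[-1,1]$.

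The letter $C$ denotes sufficiently large absolute constants, and $\tilde O$ hides a factor $(kL)^C$. Real arithmetic, comparisons, elementary functions, memory accesses, and draws of $O(L)$-bit random integers have unit cost.

## 4. Algorithms and Analysis

The forecaster is a cascade of identical stages. Each stage receives a forecast and returns an improved one.

**Algorithm 1** Seasonal cascade.

> **Input:** $T,N,m,P$, and $\lambda\in[1,T]$.
> Create $1728L^4$ copies of Algorithm 2 with independent randomness.
> **For** $t=1$ to $T$:
> 1. Give the forecast $0$ to the first stage.
> 2. Give the output of each stage to the next, and play the output $f_t$ of the last.
> 3. Observe $Y_t$ and reveal it to all stages.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $N,k\le T$ and $\lambda\in[1,T]$. Algorithm 1 always uses at most*

$$(kL)^C\,T\left(1+\frac N{\lambda^2}\right)$$

*operations in total. With probability at least $1-1/T$, it satisfies*

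$$R_Q(f;s,\gamma)\le CL^3\Big(\big(k+\|\gamma\|_2^2\big)\lambda+kL^2\Big)$$

*simultaneously for all intervals $Q\subseteq[1,T]$, all periods $s\le N$, and all $\gamma\in\mathbb R^{k-1}$.*

The parameter $\lambda$ specifies a computational budget and need not be fitted to the data. The following choice requires no knowledge of the period, the coefficients, or the autoregressive and moving average orders.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Set $N=T$, $\lambda=\sqrt T$, and $m=P=L^2$, with $T$ large enough that $k\le T$. Algorithm 1 uses $(\log T)^{O(1)}$ amortized operations per round. With probability at least $1-1/T$,*

$$l_Q(f)\le\sum_{t\in Q}\epsilon_t^2+C_1\sqrt T\,L^7$$

*for every interval $Q$ and every invertible seasonal ARIMA model with period at most $T$. The constant $C_1$ depends only on the model's four polynomials.*

A stage has four components. It whitens the residuals of its input, finds the periods that would have helped on past blocks, samples a small pool of them, and aggregates slaves for that pool. Algorithm 2 gives their order, and the following subsections define them.

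**Algorithm 2** One stage.

> **For** $t=1$ to $T$:
> 1. Receive $b_t\in[-1,1]$ and compute the whitened forecast $p_t$ by (3).
> 2. For each block starting at $t$, create its slaves from the current pool.
> 3. Output the weighted average of the forecasts of the active slaves.
> 4. Observe $Y_t$. Update the whitening variables, the slaves, and their weights.
> 5. For each block $I$ ending at $t$, remove its slaves, compute the estimates $\hat G_I$, and update the pool.

### 4.1. Whitening the Residuals

Write $r_t=Y_t-p_t$. Call a block $I=(qB,(q+1)B]$ *short* if $B\le H$. For such a block, cut the past into pieces of length $B$. Set $u^j_i=Y_{jB+i}$ for $1\le i\le B$, and $u^j_i=0$ for all other $i$. The relevant pieces have indices in

$$\mathcal A_I=\{j\ge0:\ q-\lceil H/B\rceil\le j<q\},$$

and their total length is at most $2H$. Their correlations with the residuals are

$$c_I(j,e)=\sum_{i=1}^Br_{qB+i}\,u^j_{i+e},\qquad j\in\mathcal A_I,\quad |e|<B.\tag{1}$$

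For $t=qB+i\in I$ and $p\in[-1,1]$, define

$$\psi_{I,t}(p)=\Big((u^j_{i+e})_{j\in\mathcal A_I,\,|e|<B},\ \sqrt N\,p,\ \sqrt N\,Y_{t-1},\dots,\sqrt N\,Y_{t-m}\Big).$$

This vector uses only observations before round $t$, and $\|\psi_{I,t}(p)\|_2^2\le3H$. The *energy* of $I$ is

$$E_I=\Big\|\sum_{t\in I}r_t\psi_{I,t}(p_t)\Big\|_2^2=\sum_{j,e}c_I(j,e)^2+N\Big(\sum_{t\in I}r_tp_t\Big)^2+N\sum_{i=1}^m\Big(\sum_{t\in I}r_tY_{t-i}\Big)^2.\tag{2}$$

For blocks that are not short, set $E_I=0$. The energy will determine the cost of searching the block. The last two terms carry the weight $N$ because their features are shared by all $N$ candidates.

Before round $t$, the stage knows the affine function

$$a_t(p)=\sum_{\text{short }I\ni t}\Big\langle\sum_{t'\in I,\ t'<t}r_{t'}\psi_{I,t'}(p_{t'}),\ \psi_{I,t}(p)\Big\rangle.$$

Starting from $V_0=1$, it chooses $p_t$ and updates $V_t$ according to

$$p_t=\operatorname{clip}\Big(b_t+\frac{4a_t(p_t)}{V_{t-1}}\Big),\qquad V_t=V_{t-1}+1-r_ta_t(p_t).\tag{3}$$

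**Lemma 2.** *For all sequences $b,Y$ in $[-1,1]$, the rule (3) has a solution in every round. It satisfies*

$$l_Q(p)\le l_Q(b)+27L\quad\text{for every interval }Q,\qquad\sum_IE_I\le14LHT.$$

*All $p_t$ and $E_I$ can be computed online and deterministically in $\tilde O(T)$ operations.*

### 4.2. Finding the Useful Periods

Let $z_t(s)=(p_t,x_t(s))\in[-1,1]^k$, and define

$$v_I(s)=\sum_{t\in I}r_tz_t(s),\qquad\Gamma_I(s)=\sum_{t\in I}z_t(s)z_t(s)^\top.$$

The *gain* of period $s$ on block $I$ is the improvement over $p$ that ridge regression achieves in hindsight:

$$\begin{aligned}G_I(s)&=\max_{w\in\mathbb R^k}\Big\{\sum_{t\in I}\big[r_t^2-(r_t-w^\top z_t(s))^2\big]-\lambda\|w\|_2^2\Big\}\\&=v_I(s)^\top\big(\Gamma_I(s)+\lambda\,\mathrm{Id}\big)^{-1}v_I(s).\end{aligned}\tag{4}$$

The next lemma approximates all gains without enumerating all periods on every block.

**Lemma 3.** *Fix the sequences $b,Y$ in $[-1,1]$. There is a randomized online procedure that outputs a sparse vector $\hat G_I\in[0,\infty)^N$ at the end of each block $I$. Its total time, including the output, is always $\tilde O(T(1+N/\lambda^2))$. With probability at least $1-2^{-10L}$,*

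$$G_I(s)\le4\hat G_I(s)+2k\lambda,\qquad\hat G_I(s)\le4G_I(s)+4k\lambda\qquad\text{for all }I,s.\tag{5}$$

### 4.3. Sampling a Pool of Periods

A gain is discovered only after it has occurred, and there may be too many discovered periods to follow. We therefore sample among the periods that have been useful once, twice, and so on. These sets are nested and cannot halve in size $L$ times without becoming empty.

Let $\theta_0=320k(\lambda+L^2)$. The *thresholds* are the numbers $2^i\theta_0\le4T$ with $i\ge0$, and there are at most $L$ of them. A block $I$ is *$\theta$-marked for $s$* if $\hat G_I(s)\ge\theta$.

For every threshold $\theta$ and block $J$, maintain initially empty sets $U_1,U_2,\dots$ of periods. For each $n\le L$, also maintain $CL$ initially empty registers. When a block $I\subseteq J$ ends, do the following for every $s$ for which it is $\theta$-marked.

1. Accept $I$ for $s$ if it is disjoint from the blocks previously accepted for $s$ under $(\theta,J)$.
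2. If $I$ is the $n$-th accepted block for $s$, insert $s$ into $U_n$. If $n\le L$, overwrite each register of index $n$ by $s$, independently with probability $1/|U_n|$.

The second step is reservoir sampling [21]. The *pool* in round $t$ consists of the contents of the registers of all pairs $(\theta,J)$ with $t\in J$. It contains $O(L^4)$ periods.

**Lemma 4.** *Fix all vectors $\hat G_I$. With probability at least $1-2^{-10L}$, the following holds for every threshold $\theta$ and block $J$. If some period has $L+1$ disjoint $\theta$-marked blocks inside $J$, then some block $I\subseteq J$ is $\theta$-marked for a period that belongs to the pool in the first round of $I$.*

### 4.4. Online Model Selection Using the Pool

When a block $I$ starts, the stage creates a *default slave*, which predicts $p_t$ throughout $I$. It also creates a slave $(I,s)$ for each $s$ in the pool. This slave runs the Vovk–Azoury–Warmuth forecaster [22,23] on $I$, with features $z_t(s)$, targets $r_t$, and regularization $\lambda$. It adds the result to $p_t$ and clips the sum. All these slaves remain active until $I$ ends.

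Every slave starts with weight 1. The output $f_t$ of the stage is the weighted average of the active forecasts. After round $t$, the weight of a slave that predicted $y$ is multiplied by $\exp\big((l_t(f_t)-l_t(y))/8\big)$. This is the sleeping-experts method of [7].

The next lemma shows that a stage removes a fixed fraction of any large regret.

**Lemma 5.** *Fix the sequences $b,Y$ in $[-1,1]$, and let $f$ be the output of one stage. Put*

$$\mu=\frac1{1728L^3},\qquad\Theta(\gamma)=216L^3\max\big\{\theta_0,\ \lambda(1+\|\gamma\|_2^2)\big\}.$$

*With probability at least $1-2\cdot2^{-10L}$, simultaneously for all $Q,s,\gamma$,*

$$R_Q(f;s,\gamma)\le\max\big\{(1-\mu)R_Q(b;s,\gamma),\ \Theta(\gamma)\big\}+38L^2.$$

The output of a stage is never fed back into that stage. Its random sketches and registers are therefore independent of the residuals that they examine. Iterating Lemma 5 gives Theorem 1. The proofs of this section are in Appendix B.

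## 5. Conditional Optimality of the Trade-Off

Consider the following *online correlation search* problem. An algorithm receives $n$ independent uniform vectors in $\{-1,1\}^B$, followed by $n$ queries. Each query is a copy of a uniformly chosen stored vector, with each sign flipped independently with probability $(1-\varepsilon)/2$. The algorithm must name the source of each query before reading the next one.

**Hypothesis 1.** *For all $\chi\in(0,1)$ and $\delta>0$, there is an $\varepsilon>0$ such that no randomized algorithm solves online correlation search with $B=\lceil n^\chi\rceil$ in total time $O(n^{2-\delta})$, with each answer correct with probability at least $2/3$.*

This is the standard random instance of nearest-neighbor search, and the hypothesis is unproved. It agrees with the best known data structures, whose exponent for the total time tends to 2 as $\varepsilon\to0$. Those data structures are optimal within a broad class of hashing methods [24]. The online requirement matters, since fast matrix multiplication gives a subquadratic algorithm when all queries are available together [25].

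**Theorem 2.** *Let $\tau,\nu\ge0$ satisfy $\tau+2\nu<1$, and take $N=T$, $m=0$, and $P=1$. Suppose that, under Assumptions 1 and 2, a forecaster uses $O(T^{1+\tau})$ operations and guarantees $\mathbb E R_Q(f;s,\gamma)=O(T^\nu)$ uniformly over the sequence, $Q$, $s$, and $|\gamma|\le1$. Then Hypothesis 1 is false.*

The proof is in Appendix C. With $\lambda=T^\nu$, Theorem 1 attains $\tau+2\nu=1$ for every $\nu\in[0,1/2]$, up to logarithmic factors. Under Hypothesis 1, these are therefore the optimal exponents for interval regret.

## 6. Conclusions

We have shown that online selection among seasonal periods can be much cheaper than evaluating the candidates. For bounded scalar sequences fixed in advance and the squared error, regret $\tilde O(\lambda)$ on every interval costs $\tilde O(1+N/\lambda^2)$ amortized operations per round. For $N=T$, the exponents are optimal under Hypothesis 1.

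The result is asymptotic. It counts exact arithmetic operations, its logarithmic factors are large, and we have not tested it empirically. The lower bound concerns interval regret, so regret on the whole horizon may admit a better trade-off. It also remains open whether similar guarantees hold for the absolute loss, for data that react to the forecasts, or for models with several unrelated periods.

## Appendix A

**Proof of Lemma 1.** Write $\alpha/\beta=\sum_i\pi_iz^i$ and $\alpha_*/\beta_*=\sum_j\pi_j^*z^j$. Both functions are analytic on a disc of radius greater than 1. Hence $|\pi_i|,|\pi_i^*|=O(\varrho^i)$ for some $\varrho<1$. Moreover, $\pi_0=\pi_0^*=1$ and

$$\epsilon_t=\sum_{i,j\ge0}\pi_i\pi_j^*\,Y_{t-i-js}.$$

Take $\gamma_{ij}=-\pi_i\pi_j^*$ for $0\le i,j\le m$ with $(i,j)\ne(0,0)$. Then $\|\gamma\|_2=O(1)$, $|\epsilon_t|=O(1)$, and $|Y_t-\gamma^\top x_t(s)-\epsilon_t|=O(\varrho^m)$. All constants depend only on the polynomials. Squaring gives the claim. □

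## Appendix B

We use the following facts.

* **(F1)** For $y\in[-1,1]$, the function $p\mapsto\exp(-(y-p)^2/8)$ is concave on $[-1,1]$. This follows by differentiating twice.
* **(F2)** For features in $[-1,1]^k$, targets in $[-2,2]$, and at most $T$ rounds, the Vovk–Azoury–Warmuth forecaster has squared loss at most $\min_w\{\sum_t(r_t-w^\top z_t)^2+\lambda\|w\|_2^2\}+4k\ln(1+T/\lambda)$. It uses $O(k^2)$ operations per round [22,23].
* **(F3)** Let $\Omega\in\mathbb R^{K\times B}$ have independent uniform entries $\pm K^{-1/2}$, where $K\ge C(k+\ln(1/\delta))$. For each fixed $Z\in\mathbb R^{B\times k}$, with probability at least $1-\delta$, we have $\frac12Z^\top Z\preceq(\Omega Z)^\top\Omega Z\preceq2Z^\top Z$. This is [26] (Theorem 4.6.1), applied to an orthonormal basis of the column space of $Z$.

**Proof of Lemma 2.** *Existence.* Suppose $V_{t-1}\ge1$, and consider the affine function $h(p)=b_t+4a_t(p)/V_{t-1}$. If $h(1)\ge1$, take $p_t=1$. Otherwise, if $h(-1)\le-1$, take $p_t=-1$. In the remaining case, $h(p)-p$ changes sign on $[-1,1]$, and we take its root. In all cases, $p_t=\operatorname{clip}(h(p_t))$.

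*Regret.* Since $Y_t\in[-1,1]$, the projection satisfies $r_t(h(p_t)-p_t)\le0$. The tangent inequality for the function in (F1) at $p_t$ then gives

$$\exp\Big(\frac{l_t(p_t)-l_t(b_t)}8\Big)\le1+\frac{r_t(b_t-p_t)}4\le1-\frac{r_ta_t(p_t)}{V_{t-1}}.$$

Consequently,

$$V_t\ge1+V_{t-1}\exp\Big(\frac{l_t(p_t)-l_t(b_t)}8\Big).\tag{A1}$$

In particular, $V_t\ge1$ for all $t$ by induction.

The blocks containing a round have total length below $2T$. Thus $|a_t(p_t)|\le12TH\le12T^3$, and $V_t\le26T^4$. For $Q=(t_1,t_2]$, taking logarithms in (A1) and summing yields

$$l_Q(p)-l_Q(b)\le8\ln\frac{V_{t_2}}{V_{t_1}}\le8\ln(26T^4)\le27L.$$

*Energy.* From $1\le V_T=1+T-\sum_tr_ta_t(p_t)$, we get $\sum_tr_ta_t(p_t)\le T$. Expanding the squares in (2) gives

$$\sum_IE_I=2\sum_tr_ta_t(p_t)+\sum_t\sum_{\text{short }I\ni t}r_t^2\|\psi_{I,t}(p_t)\|_2^2\le2T+12LHT\le14LHT.$$

*Time.* For $t',t$ in a short block $I$ of length $B$,

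$$\langle\psi_{I,t'}(p'),\psi_{I,t}(p)\rangle=\kappa_I(t-t')+Np'p+N\sum_{i=1}^mY_{t'-i}Y_{t-i},$$

where $\kappa_I(n)=\sum_{j\in\mathcal A_I}\sum_iu_i^ju_{i+n}^j$. The last two terms are handled by $m+1$ running sums.

Between consecutive blocks of length $B$, one piece enters $\mathcal A_I$ and at most one leaves. Hence $\kappa_I$ can be updated by FFT in $O(BL)$ operations before $I$ starts.

It remains to compute $\sum_{t'\in I,\,t'<t}\kappa_I(t-t')r_{t'}$ before round $t$. We use online convolution [27]: whenever the left half of a subblock of $I$ ends, one FFT convolution adds its contribution to all sums in the right half. Each pair $t'<t$ is counted exactly once, and the cost is $O(BL^2)$.

These quantities determine $a_t$ and, by expanding the square, $E_I$. Summing over blocks gives $\tilde O(T)$ operations. □

**Proof of Lemma 3.** Once $b$ and $Y$ are fixed, so are $p$, $r$, and all energies. Define the lag correlations

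$$\rho_I(\sigma)=\sum_{t\in I}r_tY_{t-\sigma},\qquad1\le\sigma\le H.$$

For each block $I$, we first construct a vector $\hat\rho_I$ and a set $\mathcal C_I$ of candidate periods such that

$$\|\hat\rho_I-\rho_I\|_\infty\le\lambda,\qquad\|v_I(s)\|_\infty\le\lambda\quad\text{for }s\notin\mathcal C_I.\tag{A2}$$

Write $I=(qB,(q+1)B]$.

*Step 1: blocks treated exactly.* If $B>H$ or $E_I\ge\lambda^2N$, compute $\hat\rho_I=\rho_I$ by FFT and let $\mathcal C_I$ contain all periods. In both cases, the cost and $|\mathcal C_I|$ are

$$\tilde O(B+H)=\tilde O(B+E_I/\lambda^2).$$

In Steps 2–4, we treat the remaining blocks, for which $B\le H$ and $E_I<\lambda^2N$.

*Step 2: folded copies of the past.* Write the piece indices with $L$ binary digits. Let $\mathcal F$ be the family of the $2L$ sets of indices obtained by prescribing one digit.

For each length $B\le H$ and each power of two $M\in[2B,256LH]$, maintain $CL$ independent repetitions of the following sketch. Give each piece $j$ an independent uniform sign $\xi_j$ and an independent uniform offset $h_j\in\mathbb Z_M$. For each $F\in\mathcal F$, store the array

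$$S_F[x]=\sum_{j\in\mathcal A_I\cap F}\xi_j\sum_{i:\ h_j+i\equiv x}u_i^j,\qquad x\in\mathbb Z_M.$$

Inserting or deleting a piece changes $B$ entries of an array. Initializing and maintaining all arrays therefore takes $\tilde O(H+T)=\tilde O(T)$ operations.

When $I$ ends, use the smallest power of two $M\ge\max\{2B,128LE_I/\lambda^2\}$. This size is available because $E_I<\lambda^2N$. In every repetition, compute by FFT

$$D_F[x]=\sum_{i=1}^Br_{qB+i}S_F[x+i]=\sum_{j\in\mathcal A_I\cap F}\xi_j\sum_{|e|<B:\ h_j+e\equiv x}c_I(j,e).\tag{A3}$$

Since $M\ge2B$, each inner sum has at most one term.

*Step 3: recovering the large correlations.* Fix $(j,e)$, condition on $h_j$, and put $x=h_j+e$. The other signs and offsets are independent and uniform. The contribution of the other pieces to $D_F[x]$ therefore has second moment at most

$$\frac1M\sum_{j',e'}c_I(j',e')^2\le\frac{E_I}M\le\frac{\lambda^2}{128L}.$$

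Call a repetition *clean* for $(j,e)$ if this contribution has absolute value below $\lambda/4$ for all $F\in\mathcal F$. By Chebyshev's inequality and a union bound, a repetition is clean with probability at least $3/4$.

There are at most $4T^2$ triples $(I,j,e)$. By Hoeffding's inequality, with probability at least $1-2^{-10L-1}$, a majority of the repetitions are clean for every triple.

In each repetition and at each position $x$, propose an index $j$ one digit at a time. For each digit, choose the value whose set $F$ has the larger $|D_F[x]|$. If $j\in\mathcal A_I$ and $x\equiv h_j+e$ for some $|e|<B$, propose the pair $(j,e)$. This produces $O(LM)$ pairs.

Suppose that $|c_I(j,e)|\ge\lambda/2$. In a clean repetition, $|D_F[h_j+e]|$ exceeds $\lambda/4$ when $j\in F$ and is below $\lambda/4$ otherwise. Thus $(j,e)$ is proposed.

For a proposed pair, fix a set $F\ni j$ and let $\hat c_I(j,e)$ be the median of $\xi_jD_F[h_j+e]$ over the repetitions. For all other pairs, let $\hat c_I(j,e)=0$. On the event above,

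$$\|\hat c_I-c_I\|_\infty\le\lambda/2.$$

*Step 4: from pieces to periods.* Compute $\hat\rho_I(\sigma)=\rho_I(\sigma)$ for $\sigma<B$ by FFT. For $B\le\sigma\le H$, write $qB-\sigma=jB+e$ with $0\le e<B$. Then

$$\rho_I(\sigma)=c_I(j,e)+c_I(j+1,e-B).$$

Here terms with a negative piece index are zero, and the second term is absent if $e=0$. All remaining indices belong to $\mathcal A_I$, because $j=q-\lceil\sigma/B\rceil$.

Define $\hat\rho_I(\sigma)$ by substituting $\hat c_I$ in this identity. Its error is at most $\lambda$. Each proposed pair contributes to at most one lag, so $\hat\rho_I$ has $O(LM)$ nonzero entries.

Let $\mathcal C_I$ consist of the periods $s$ for which $\hat\rho_I(i+js)\ne0$ for some $0\le i\le m$ and $1\le j\le P$. Each nonzero entry gives at most $k$ periods. If $s\notin\mathcal C_I$, all seasonal coordinates of $v_I(s)$ have absolute value at most $\lambda$. The same is true of the other coordinates, by (2) and $E_I<\lambda^2N$. This proves (A2).

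The cost of Steps 2–4 at the end of $I$, and the size of $\mathcal C_I$, are $\tilde O(M)=\tilde O(B+E_I/\lambda^2)$. These bounds hold whether or not the estimates are accurate.

*Step 5: Gram matrices.* For every block length $B$, draw one matrix $\Omega$ as in (F3), with $K=C(k+L)$. Store the projected windows

$$\omega_x=\Omega\,(Y_{x+1},\dots,Y_{x+B})^\top.$$

They vanish for $x\le-B$. At the end of $I$, compute those with $(q-1)B<x\le qB$ by $K$ FFT convolutions, and also compute $\Omega(p_t)_{t\in I}$. This costs $\tilde O(B)$.

Let $Z$ have rows $z_t(s)^\top$ for $t\in I$. Every column of $\Omega Z$ is now available, since the column for lag $\sigma$ is $\omega_{qB-\sigma}$. We can thus form $\hat\Gamma_I(s)=(\Omega Z)^\top\Omega Z$ in $\tilde O(1)$ operations for any given $s$. By (F3) and a union bound over at most $2TN$ pairs, with probability at least $1-2^{-10L-1}$,

$$\tfrac12\Gamma_I(s)\preceq\hat\Gamma_I(s)\preceq2\Gamma_I(s)\qquad\text{for all }I,s.\tag{A4}$$

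*Step 6: gains.* For $s\in\mathcal C_I$, form $\hat v_I(s)$ from $\hat\rho_I$ and the exact value of $\sum_{t\in I}r_tp_t$. Set

$$\hat G_I(s)=\hat v_I(s)^\top\big(\hat\Gamma_I(s)+\lambda\,\mathrm{Id}\big)^{-1}\hat v_I(s).$$

For $s\notin\mathcal C_I$, set $\hat G_I(s)=0$. In that case, (A2) gives $G_I(s)\le k\lambda$, so (5) holds.

For $s\in\mathcal C_I$, drop the indices and write $\|y\|_*^2=y^\top(\Gamma+\lambda\,\mathrm{Id})^{-1}y$. By (A2) and (A4),

$$\|\hat v-v\|_*^2\le k\lambda,\qquad\tfrac12\|\hat v\|_*^2\le\hat G\le2\|\hat v\|_*^2.$$

Since $G=\|v\|_*^2$, both inequalities in (5) follow from $\|y+y'\|_*^2\le2\|y\|_*^2+2\|y'\|_*^2$.

Finally, Lemma 2 bounds the total time by

$$\tilde O\Big(T+\sum_I\big(|I|+E_I/\lambda^2\big)\Big)=\tilde O\big(T(1+N/\lambda^2)\big).\qquad\square$$

**Proof of Lemma 4.** Fix a pair $(\theta,J)$ satisfying the condition, and consider the sets $U_n$ at the end of $J$. They are determined by the vectors $\hat G_I$ and do not depend on the registers.

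Blocks are processed in order of their right endpoints. Greedy acceptance in this order selects a largest disjoint family for each period. Hence $U_{L+1}\ne\emptyset$. Since $U_1\supseteq\dots\supseteq U_{L+1}$ and $|U_1|\le N<2^L$, some $n\le L$ satisfies $|U_{n+1}|\ge|U_n|/2$.

The final content of a register of index $n$ is uniform on $U_n$. Indeed, the $i$-th arrival is written and never overwritten with probability

$$\frac1i\prod_{j=i+1}^{|U_n|}\Big(1-\frac1j\Big)=\frac1{|U_n|}.$$

Except with probability $2^{-CL}$, some register of index $n$ therefore ends with a period $s'\in U_{n+1}$. This period entered the register when its $n$-th accepted block ended, and it stayed there until the end of $J$. Its $(n+1)$-st accepted block starts after that entry and has the required property.

A union bound over at most $2TL$ pairs $(\theta,J)$ completes the proof. □

**Proof of Lemma 5.** We work on the events of Lemmas 3 and 4.

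*Step 1: the master.* By (F1) and Jensen's inequality, an update does not increase the total weight of the active slaves. At most $2T(N+1)\le4^L$ slaves are ever created, each with weight 1. No weight can therefore exceed $4^L$. It follows that the stage's regret to any slave, over that slave's block, is at most $8\ln4^L\le12L$.

The default slaves thus give

$$l_{Q'}(f)\le l_{Q'}(p)+24L^2\qquad\text{for every interval }Q'.\tag{A5}$$

If the slave $(I,s')$ exists, then (F2) and (4) give

$$l_I(f)\le l_I(p)-G_I(s')+4kL+12L,\tag{A6}$$

because clipping cannot increase its loss.

*Step 2: splitting an advantage.* Fix $Q,s,\gamma$. Put

$$g_t=l_t(p_t)-l_t(\gamma^\top x_t(s))\le4,$$

and let $g(A)=\sum_{t\in A}g_t$. We use the following observation for $x\ge4$:

> An interval $A$ with $g(A)\ge3Lnx$ contains $n$ disjoint blocks $I$ with $g(I)\ge x$.

To see this, scan $A$ from the left and cut whenever the sum since the last cut first reaches $2Lx$. Each completed piece has sum at most $2Lx+4\le3Lx$, so at least $n$ pieces are completed. Each piece is a union of at most $2L$ blocks, one of which has sum at least $x$.

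*Step 3: locating useful slaves.* Let $\theta$ be the smallest number $2^i\theta_0$, with $i\ge0$, that is at least $\lambda(1+\|\gamma\|_2^2)$. Then $108L^3\theta\le\Theta(\gamma)$.

If $g(Q)<108L^3\theta$, then (A5) gives $R_Q(f;s,\gamma)\le\Theta(\gamma)+24L^2$, and we are done. Otherwise, $\theta\le g(Q)\le4T$, so $\theta$ is a threshold.

Taking $w=(-1,\gamma)$ in (4) shows that $G_I(s)\ge g(I)-\theta$. By (5) and $2k\lambda\le\theta$, every block with $g(I)\ge6\theta$ is $\theta$-marked for $s$.

By Step 2, the interval $Q$ contains

$$n=\Big\lfloor\frac{g(Q)}{108L^3\theta}\Big\rfloor\ge\frac{g(Q)}{216L^3\theta}$$

disjoint blocks $J$ with $g(J)\ge36L^2\theta$. Since $36L^2\theta\ge3L(L+1)\cdot6\theta$, a second application of Step 2 gives $L+1$ disjoint $\theta$-marked blocks for $s$ inside each $J$.

Lemma 4 now supplies, inside each $J$, a block $I$ and an existing slave $(I,s')$ with $\hat G_I(s')\ge\theta$. The period $s'$ need not equal $s$. By (5), $G_I(s')\ge\theta/4-k\lambda$.

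*Step 4: adding the gains.* Apply (A6) to these $n$ disjoint blocks, and (A5) to the at most $n+1$ remaining intervals of $Q$. Since

$$k\lambda+4kL+12L+24L^2\le40k(\lambda+L^2)\le\theta/8,$$

we obtain

$$R_Q(f;s,\gamma)\le g(Q)-\frac{n\theta}8+24L^2\le(1-\mu)g(Q)+24L^2.$$

Lemma 2 gives $g(Q)\le R_Q(b;s,\gamma)+27L$. The claim follows from $27L\le14L^2$. □

**Proof of Theorem 1.** Condition on the randomness of the first $j-1$ stages. By Assumption 2, both $Y$ and the input of stage $j$ are then fixed, so Lemma 5 applies to that stage. The probability that its conclusion fails for any stage is at most

$$1728L^4\cdot2\cdot2^{-10L}\le1/T.$$

Suppose that no stage fails. Fix $Q,s,\gamma$, and let $R_j$ be the regret of the output of stage $j$. The initial forecast is zero, so $R_0\le T$. Lemma 5 gives, by induction,

$$R_j\le(1-\mu)^jT+\Theta(\gamma)+\frac{38L^2}\mu.$$

For $j=1728L^4=L/\mu$, the first term is at most 1. Substituting $\Theta(\gamma)$ and $\theta_0$ gives the stated regret bound.

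For the running time of one stage, Lemmas 2 and 3 cover the whitening and the search. Each nonzero entry of $\hat G_I$ is processed for at most $L^2$ pairs $(\theta,J)$. For each pair, we store a period's number of accepted blocks and its last accepted endpoint in a balanced search tree. Updating the pool thus costs $\tilde O(1)$ per entry. Finally, $O(L^5)$ slaves are active in each round, and each costs $O(k^2)$. One stage therefore takes $\tilde O(T(1+N/\lambda^2))$ operations, and there are $O(L^4)$ stages. □

**Proof of Corollary 1.** Here $k=O(L^4)$ and $N/\lambda^2=1$. Apply Theorem 1 to the vector $\gamma$ from Lemma 1. The total approximation error is at most $C_0T\varrho^{L^2}$, which is bounded in $T$. The regret is $O(L^7\sqrt T+L^9)=O(L^7\sqrt T)$. □

## Appendix C

**Proof of Theorem 2.** Choose $\zeta$ with $\nu<\zeta<(1-\tau)/2$, and set $\chi=\zeta/(1-\zeta)\in(0,1)$. Fix any $\varepsilon\in(0,1]$. Given an instance with $B=\lceil n^\chi\rceil$, let $T$ be the smallest power of two that is at least $2nB$. Up to constant factors, $T$ equals $n^{1/(1-\zeta)}$ and $B$ equals $T^\zeta$.

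Feed the forecaster the coordinates of the $n$ stored vectors, followed by those of the queries as they arrive. The resulting sequence, padded with zeros, is independent of the forecaster's randomness.

Condition on the stored vectors and on the sources of all queries. Suppose query $q$ has source $i$ and occupies the interval $Q$. Let $s=(n+q-i)B\le T$, so that $(Y_{t-s})_{t\in Q}$ is the source vector. For $t\in Q$, the conditional mean of $Y_t$, given the past and the forecaster's randomness, is $\varepsilon Y_{t-s}$. Therefore,

$$\mathbb E\sum_{t\in Q}(f_t-\varepsilon Y_{t-s})^2=\mathbb E\,R_Q(f;s,\varepsilon)=O(T^\nu).$$

Each round with $\operatorname{sign}(f_t)\ne Y_{t-s}$ contributes at least $\varepsilon^2$ to this sum. The signs of the forecasts thus reproduce the source vector with $O(T^\nu/\varepsilon^2)$ errors in expectation.

Before the first query, independently choose $\lceil3\log_2n\rceil$ distinct coordinates uniformly at random. Store the restrictions of the $n$ vectors to these coordinates in a binary trie. The restrictions are distinct with probability at least $1-1/n$. After feeding a query, look up the signs of the forecasts at the chosen coordinates and return the matching index, if there is one. The answer is wrong with probability at most

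$$\frac1n+O\Big(\frac{T^\nu\log n}{\varepsilon^2B}\Big),$$

which tends to zero because $\nu<\zeta$.

Each answer is given before the next query is read. The total time is

$$O(T^{1+\tau}+T\log T)=O(n^{2-\delta})$$

for any $0<\delta<2-(1+\tau)/(1-\zeta)$. This range is nonempty because $2\zeta<1-\tau$. Neither $\chi$ nor $\delta$ depends on $\varepsilon$, which contradicts Hypothesis 1. □
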